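# The phase diagram of rare/weak classification when memory is limited

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-class classification with $p$ independent Gaussian features, of which an unknown fraction $p^{-\beta}$ are weakly useful. The training size $n$ tends to infinity but is polynomially smaller than $p$. The known boundary between possible and impossible classification assumes that the learner can store a score for every feature. We find the exact boundary for learners that have $s$ bits of memory, with $s$ polynomially larger than $n$, and make $N$ passes over the data, reading a vanishing fraction of the samples at a time. Computation is otherwise unrestricted. Outside a dense range where effects of a common sign make training unnecessary, the boundary is attained by scoring about $\min(p,sN)$ features chosen in advance and keeping about $s$ of the best. No form of sketching or adaptive elimination can move it. For $\beta>1/2$ we also find the exact boundary for detecting whether useful features exist, for any number of passes.

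higher criticism | information complexity | multipass streaming | phase diagram | region of impossibility

When useful features are rare and weak, a data set can contain enough of them to separate two classes and still be useless for training a classifier. Jin (1) and Ingster, Pouet, and Tsybakov (2) identified the region of parameter space where this happens. Outside it, one succeeds by computing a $z$ score for every feature and thresholding (2–4). The theory has since been extended to sparse precision matrices (5) and to several classes (6).

In this theory it pays to measure more features. If a given fraction of them are useful, then a larger panel offers more chances to find useful features with unusually high scores, and fewer subjects are needed. To collect this gain, however, one must accumulate evidence on every feature across all subjects before discarding any.

Often that is not done. Online training methods prune weights as they go (7) or compress them into a sketch (8). A literature made of many small studies does something similar when each study reports only a short list of features. The hope in both cases is that the data will steer a limited record toward the features that matter.

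We show that, as far as the phase boundary is concerned, this hope fails in the rare/weak model. For a one-pass learner with $s$ bits, the boundary is that of a panel of $s$ features fixed before any data arrive. The only exception is a range where no training is needed. With more passes, the boundary depends separately on how many features can be examined and how many can be kept, and it acquires a new arc. The lower bounds cover all algorithms and use no hardness conjecture.

## Classification When Memory Is Limited

We observe independent training samples $X_i\sim N(Y_i\mu,I_p)$, $1\le i\le n$, with given labels $Y_i=\pm1$. We must predict the label of a fresh vector $X\sim N(Y\mu,I_p)$, where $Y=\pm1$ with equal probability. The contrast vector is
$$\mu(j)=\mu_0\sigma_j,\qquad \mu_0=\tau/\sqrt n .$$
The $\sigma_j$ are iid, equal to $\pm1$ with probabilities $\epsilon_\pm$ and to $0$ otherwise. Put $\epsilon=\epsilon_++\epsilon_-$. We treat *positive signs*, $\epsilon_-=0$, which is the model of ref. 1, and *symmetric signs*, $\epsilon_+=\epsilon_-$. Error probabilities are averaged over $\sigma$ and the data.

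**Learners With Limited Memory.** The training samples are divided into $K$ batches of equal size. The choice $K=n$ means that samples are read one at a time.

**Definition 1:** An $(s,N)$-*learner* has a state in $\{0,1\}^s$ and performs $KN$ steps. At each step it selects a batch, as a function of its state, and replaces the state by a function of the state and the whole batch. Its prediction is a function of the final state and of $X$. These are arbitrary measurable functions. They may depend on the step number, the model parameters, and an independent random seed.

We call $N$ the number of passes, although the order of reading may be adaptive. The definition includes $N$ epochs of minibatch training of any model whose weights and optimizer state fit in $s$ bits.

**Linking the Resources to the Number of Features.** Let $p\to\infty$ and $K\to\infty$, the latter at any rate. For fixed $\beta\in(0,1)$, $r>0$ and $\theta\in[0,1)$, assume
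$$\epsilon=p^{-\beta},\qquad \tau^2=(2r+o(1))\log p,\qquad n=p^{\theta+o(1)} .$$
The cases $\theta=0$ and $\theta>0$ are the slow and regular growth regimes of ref. 1. For fixed $0<m\le w\le1$, assume also
$$s=p^{m+o(1)},\qquad W:=\min(p,sN)=p^{w+o(1)} .$$
Up to logarithmic factors, $s$ is the number of features that can be kept, and $W$ is the number that can be scored in full.

**The Phase Boundary.** Let $m>\theta$, and write $a=\sqrt{w-m}$ and $b=\sqrt{w-\theta}$, so that $a<b$. Define
$$\rho_{\theta,m,w}(\beta)=\begin{cases}0,&\beta\le (m-\theta)/2,\\[2pt] \big(a-\sqrt{(a^2+b^2)/2-\beta}\,\big)^2,&(m-\theta)/2<\beta\le b^2/2+a^2/4,\\[2pt] \beta-b^2/2,& b^2/2+a^2/4<\beta\le 3b^2/4,\\[2pt] \big(b-\sqrt{b^2-\beta}\,\big)^2,&3b^2/4<\beta<b^2,\\[2pt] \infty,&\beta>b^2.\end{cases}\qquad[1]$$
The function $\rho=\rho_{0,1,1}$ is the standard phase boundary of sparse detection (9, 10), extended by $\infty$ for arguments above 1.

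**Theorem 1.** *Let $K\to\infty$, $0\le\theta<m\le w\le1$ and $\beta\ne w-\theta$. Suppose that the signs are symmetric, or that they are positive and $\beta>(1-\theta)/2$.*

*(i) If $r<\rho_{\theta,m,w}(\beta)$, the misclassification probability of every sequence of $(s,N)$-learners tends to $1/2$.*

*(ii) If $r>\rho_{\theta,m,w}(\beta)$, there is a sequence of $(s,N)$-learners, not depending on $(\beta,r)$, whose misclassification probability tends to $0$.*

The restriction for positive signs is needed. If $\beta<(1-\theta)/2$, then $\mu_0\epsilon\sqrt p\to\infty$, and the sign of $\sum_jX(j)$ classifies successfully with no training.

With one pass, or $p^{o(1)}$ passes, we have $w=m$ and
$$\rho_{\theta,m,m}(\beta)=(m-\theta)\,\rho\Big(\frac{\beta}{m-\theta}\Big).\qquad[2]$$
For $m=1$ this is the boundary of refs. 1 and 2. For $m<1$ it is their boundary for a study that measured only $s$ of the features.

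Theorem 1 also gives a sample complexity with its constant. If $\mu_0=p^{-\theta/2}$ and Eq. **1** is positive and finite, the transition occurs at $n=(2\rho_{\theta,m,w}(\beta)+o(1))\,\mu_0^{-2}\log p$.

**Earlier Work on Memory.** Memory or communication lower bounds are known for finding a biased coordinate (11), sparse regression (12), sparse mean estimation (13), and detecting correlations and planted structures (14, 15). In other models, training can require much more memory than the classifier it produces (16). These bounds leave constant or larger factors undetermined. Here, at a given $\mu_0$, the parameter $r$ is proportional to $n$, so the finite part of Eq. **1** is decided by such a constant. The closest tool is the distributed data processing inequality of Braverman et al. (13). It corresponds to the case $q=1$ of Lemma 4 below, which gives only the region $\beta>w-\theta$.

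Our division of information among features is the direct sum method of refs. 13 and 17. The new ingredient for Theorem 1 is a stopping argument. Because each batch is small, the evidence about a feature grows gradually. The learner must therefore pay to follow a feature while that feature still looks ordinary, and the features it follows are hardly more likely than others to end with extreme scores.

## Impossibility of Classification

**Protocols.** Consider $K$ players with inputs $U_1,\dots,U_K$. Each also has private randomness, independent across players and independent of the inputs. A *protocol* is a finite sequence of finite-valued messages $M_1,M_2,\dots$. The past $\Pi_{t-1}=(M_1,\dots,M_{t-1})$ determines who speaks at step $t$. The message $M_t$ is a function of $\Pi_{t-1}$ and of the speaker's input and private randomness. Write $\Pi$ for the whole transcript.

The probability of a given $\Pi_t$, conditional on the inputs, is a product of one function of each input. Only the speaker's factor changes at step $t$. This has two standard consequences.

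- **(P1)** Independent inputs remain independent given $\Pi_t$, and at step $t$ only the conditional law of the speaker's input changes.
- **(P2)** For any joint law of the inputs, given $\Pi_{t-1}$, the message $M_t$ depends on the inputs only through the speaker's input.

Fix a learner and condition on its seed; all our bounds are uniform in the seed. Give player $i$ the vector $U_i=\sqrt{K/n}\sum Y_lX_l$, where the sum is over batch $i$. Given $\sigma$, the entries $U_{ij}$ are independent $N(\tau\sigma_j/\sqrt K,1)$. The residuals within batches are independent of $(U,\sigma)$ and serve as private randomness. The successive states of the learner form a transcript of $KNs$ bits, and the final state $M$ is a function of it.

**Truncation.** Put $R=4\tau+10\sqrt{\log p}$. In the lower bounds we replace the law of each $U_{ij}$, given $\sigma_j$, by that law conditioned on $[-R,R]$. This changes the joint law of all variables by $o(1)$ in total variation.

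For a single feature, let $P_0$ be the law of $K$ iid truncated standard normal inputs, and put
$$Z=K^{-1/2}\sum_iU_i,\qquad \psi(\lambda)=\log E_0e^{\lambda Z}.$$
When $\sigma=\pm1$, the inputs have a law $P_\pm$ with density $e^{\pm\tau Z-\psi(\tau)}$ relative to $P_0$. For $\zeta\sim N(0,1)$,
$$\psi(\lambda)=\frac{\lambda^2}2+K\log\frac{P(|\zeta+\lambda/\sqrt K|\le R)}{P(|\zeta|\le R)}\le\frac{\lambda^2}2,\qquad \psi(\tau)=\frac{\tau^2}2+o(1).\qquad[3]$$
Mutual information is measured in nats, and $I_0$ denotes information under $P_0$. We take $p$ large enough that $\epsilon\le1/2$.

**Proof of Theorem 1(i):** The proof rests on three lemmas. The first reduces classification to inference about single features. Let $\eta_{j,\pm}=P(\sigma_j=\pm1\mid M,\sigma_{-j})$, where $\sigma_{-j}$ omits coordinate $j$.

**Lemma 1.** *Under the sign assumptions of Theorem 1, if $\sum_{j,\pm}E(\eta_{j,\pm}-\epsilon_\pm)^2\le p^{\theta-\delta+o(1)}$ for some $\delta>0$, then the misclassification probability tends to $1/2$.*

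*Proof:* Fix $Y=y$. The coordinates of $X$ that precede $j$ are generated from $\sigma_{-j}$ with independent noise. The chain rule therefore gives $I(X;M)\le\sum_jI(X(j);M,\sigma_{-j})$.

Let $\varphi$ be the standard normal density. The marginal density of $X(j)$ is at least $\varphi/2$. Its conditional density given $(M,\sigma_{-j})$ differs from the marginal by
$$\sum_\pm(\eta_{j,\pm}-\epsilon_\pm)\,[\varphi(x\mp y\mu_0)-\varphi(x)].$$
Bounding relative entropy by $\chi^2$ divergence,
$$I(X;M)\le4(e^{\mu_0^2}-1)\sum_{j,\pm}E(\eta_{j,\pm}-\epsilon_\pm)^2 .$$
Since $n\to\infty$, we have $e^{\mu_0^2}-1=p^{-\theta+o(1)}$, so $I(X;M)\to0$. By Pinsker's inequality, under either label the law of $(M,X)$ is within $o(1)$ of the product of its marginals.

The law of $M$ does not depend on $y$. For symmetric signs, neither does the law of $X$. For positive signs, the $\chi^2$ divergence of the law of $X$ from $N(0,I_p)$ is $[1+\epsilon^2(e^{\mu_0^2}-1)]^p-1$, which tends to $0$ when $\beta>(1-\theta)/2$. In both cases the two laws of $(M,X)$ are at total variation distance $o(1)$. ∎

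Given $\sigma_{-j}$, the entries outside column $j$ are independent across players and can be treated as private randomness. Thus $\Pi$ is the transcript of a protocol with inputs $U_{\cdot j}=(U_{1j},\dots,U_{Kj})$. For this protocol put
$$\iota_j=\min\{1,\ I_0(U_{\cdot j};\Pi)/K\},\qquad \kappa_j=I_0(U_{\cdot j};M).$$
Both are functions of $\sigma_{-j}$.

**Lemma 2.** $\sum_jE\iota_j\le2W$ *and* $\sum_jE\kappa_j\le2s$.

*Proof:* The columns are independent given $\sigma$, so
$$\sum_jI(U_{\cdot j};\Pi\mid\sigma)\le I(U;\Pi\mid\sigma)\le KNs .$$
The event $\sigma_j=0$ contributes $(1-\epsilon)\,E\,I_0(U_{\cdot j};\Pi)$ to the $j$th term. Together with $\iota_j\le1$, this gives the first claim. The second follows in the same way from $I(U;M\mid\sigma)\le s$. ∎

The main step is the next lemma, which is proved in a later section. Define
$$\Delta=\Delta(\beta,r)=\max_{1\le q\le2}\{q\beta-q(q-1)r\}.$$

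**Lemma 3.** *Consider a single feature with $\sigma\in\{0,\pm1\}$ distributed as above, a protocol with transcript $\Pi$, and a function $M$ of $\Pi$. Put $\iota=\min\{1,I_0(U;\Pi)/K\}$ and $\kappa=I_0(U;M)$. Let $V$ be the variance of $P(\sigma=1\mid M)$, or of $P(\sigma=-1\mid M)$. Then, uniformly over protocols,*
$$V\le p^{-\Delta+o(1)}\,\iota,\qquad[4]$$
*and, for each fixed $z$ with $2\sqrt r<z\le1$,*
$$V\le p^{-2\beta+4z\sqrt r-2r+o(1)}\,(\kappa+p^{-z^2}\iota).\qquad[5]$$

To combine the lemmas, introduce
$$\beta^*(r)=\max_{a\le z\le b}\Big\{\frac{b^2+z^2}2-(z-\sqrt r)_+^2\Big\}=\begin{cases}\frac{m-\theta}2+2a\sqrt r-r,&2\sqrt r<a,\\[2pt] b^2/2+r,&a\le2\sqrt r\le b,\\[2pt] b^2-(b-\sqrt r)_+^2,&2\sqrt r>b.\end{cases}\qquad[6]$$
The maximizer is the point of $[a,b]$ nearest to $2\sqrt r$. Eq. **1** is the inverse of Eq. **6**. Thus, for $\beta\ne b^2$, the hypothesis of part (i) is $\beta>\beta^*(r)$, and that of part (ii) is $\beta<\beta^*(r)$.

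Let $\beta>\beta^*(r)$. We apply Lemma 3 given $\sigma_{-j}$, average, and sum over $j$ using Lemma 2.

If $2\sqrt r<a$, Eq. **5** with $z=a$ bounds the sum in Lemma 1 by
$$p^{m-2\beta+4a\sqrt r-2r+o(1)}=p^{\theta-2(\beta-\beta^*(r))+o(1)}.$$

If $2\sqrt r\ge a$, Eq. **4** bounds the sum by $p^{w-\Delta+o(1)}$, and it suffices to check that
$$\Delta>b^2 .\qquad[7]$$
This follows from $\beta>\beta^*(r)$ by taking $q=2$ when $\sqrt r\le b/2$, $q=b/\sqrt r$ when $b/2<\sqrt r\le b$, and $q=1$ when $\sqrt r>b$. In all cases Lemma 1 applies. ∎

## A Classifier That Attains the Boundary

Let $S=\min\{p,\lfloor s/(C\log p)\rfloor\}$ for a large constant $C$, and let $W'=\min(p,SN)$. Then $S=p^{m+o(1)}$ and $W'=p^{w+o(1)}$.

In each pass, compute $Z_j=n^{-1/2}\sum_iY_iX_i(j)$ for the next $S$ features. After the pass, update a list $\mathcal L$ of the $S$ features with the largest $|Z_j|$ so far. At the end, predict the sign of $\sum_{j\in\mathcal L}\omega(Z_j)X(j)$, where
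$$\omega(x)=\operatorname{sgn}(x)\,1_{\{|x|\ge1\}}\min\big\{e^{x^2/4},\ \sqrt{W'/n}\big\}.$$

To fit in $s$ bits, clip each summand to $[-p,p]$ and round it to a multiple of $p^{-6}$. With probability tending to 1, this changes neither the list, nor the set of nonzero weights, nor their signs, and it multiplies each weight by $1+o(1)$ uniformly. Such changes do not affect the following argument, so we use exact scores.

**Proof of Theorem 1(ii):** Since $\beta<\beta^*(r)$, we can fix $z\in(a,b]$ with
$$\beta<(b^2+z^2)/2-(z-\sqrt r)_+^2.\qquad[8]$$
Call a scored feature *high* if $|Z_j|>z\sqrt{2\log p}$. A high feature has $|\omega(Z_j)|\ge p^{z^2/2+o(1)}$.

The expected number of useless high features is at most $2W'p^{-z^2}=o(S)$. The number $n_1$ of useful high features is binomial with mean $p^{w-\beta-(z-\sqrt r)_+^2+o(1)}$, and this exponent is positive by Eq. **8**. Hence, with probability tending to 1, $n_1$ is at least half its mean and $\mathcal L$ contains at least $\min(n_1,S/2)$ useful high features.

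Put $\Omega=\sum_{j\in\mathcal L}|\sigma_j\,\omega(Z_j)|$. By Eq. **8** and by $m>\theta$, respectively, the exponents
$$w-\beta-(z-\sqrt r)_+^2+z^2/2\qquad\text{and}\qquad m+z^2/2$$
both exceed $(w+\theta)/2$. So $\Omega\ge p^{\delta}\sqrt{nW'}$ for some $\delta>0$, with probability tending to 1.

Given $\sigma$ and all the $|Z_j|$, a useful feature with $|Z_j|\ge1$ has the wrong sign with probability at most $e^{-2\tau}$. Therefore $\sum_{\mathcal L}\sigma_j\omega(Z_j)=(1-o_P(1))\,\Omega$. For a useless feature, $E\,\omega(Z_j)^2=O(\sqrt{\log p})$. Thus, with probability tending to 1,
$$\sum_{\mathcal L}\omega(Z_j)^2\le W'\log p+\Omega\sqrt{W'/n}.$$
Given $\sigma$ and the training data, $Y$ times the test score is normal. With probability tending to 1, its mean is positive and, since $\mu_0^2\ge1/n$, its squared mean divided by its variance is at least
$$\frac14\min\Big\{\frac{\Omega^2}{nW'\log p},\ \frac{\Omega}{\sqrt{nW'}}\Big\}\to\infty.\qquad∎$$

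**Extension to Many Small Studies and to Short Classifiers.** The two resources can also be limited separately. Both corollaries keep the sign assumptions of Theorem 1. "Boundary" has the same meaning as there, with the value $\beta=w-\theta$ excluded.

**Corollary 1.** *Suppose that $K\to\infty$ teams each hold $n/K$ samples. They publish at most $Kp^w$ bits in total, where $\theta<w\le1$, over any number of rounds, and each may use all earlier publications. The boundary for classifiers built from the published record is $(w-\theta)\rho(\beta/(w-\theta))$. It is attained when all teams report on one panel of features fixed in advance.*

*Proof:* For impossibility, take $M=\Pi$ and $a=0$ above. Only Eq. **4** and the first bound of Lemma 2 are needed. For possibility, the teams publish rounded sums for the same $\lfloor p^w/(C\log p)\rfloor$ features, and we use the classifier above with $N=1$. ∎

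**Corollary 2.** *Let $n\to\infty$. Suppose that training is unrestricted, but that its output must have at most $p^m$ bits, where $\theta<m\le1$. Then the boundary is $\rho_{\theta,m,1}(\beta)$.*

*Proof:* Possibility is Theorem 1(ii) with $N=p$. For impossibility, take $K=n$ and $\Pi=M$. With $\iota$ replaced by 1, Lemma 4 below, and hence Lemma 3, holds for any randomized function $\Pi$ of the inputs. The bound on $\sum_jE\kappa_j$ is unchanged, so the proof of part (i) applies with $w=1$. ∎

**Scope of the Assumptions.** Some condition on $K$ is necessary. When $K=1$, a single pass already allows unrestricted training, and Corollary 2 applies instead of Eq. **2**. We do not treat other bounded values of $K$, and so we do not cover the no-growth regime of ref. 1. We also make no claim for correlated features or for points on the boundary.

**Numerical Examples.** Table 1 evaluates Eq. **1** at $\theta=0.2$. At a given $\mu_0$, positive finite entries in one column are proportional to the required sample size.

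**Table 1. The critical strength $\rho_{0.2,m,w}(\beta)$ for symmetric signs**

| Memory | Passes | $\beta=0.30$ | $\beta=0.45$ | $\beta=0.55$ | $\beta=0.70$ |
|---|---|---|---|---|---|
| $p$ | $1$ | 0 | 0.050 | 0.150 | 0.334 |
| $p^{0.4}$ | $p^{0.6}$ | 0.020 | 0.075 | 0.150 | 0.334 |
| $p^{0.8}$ | $1$ | 0 | 0.150 | 0.304 | $\infty$ |
| $p^{0.4}$ | $p^{0.4}$ | 0.034 | 0.150 | 0.304 | $\infty$ |
| $p^{0.6}$ | $1$ | 0.100 | $\infty$ | $\infty$ | $\infty$ |

The last three columns also hold for positive signs. At $\beta=0.7$ and $r=0.4$, unrestricted training can produce a successful classifier of only $p^{0.21}$ bits. Yet at this $\beta$, every one-pass learner with $p^{0.89}$ bits fails for every fixed $r$.

## Relation to Higher Criticism

Higher Criticism was introduced to test $H_0:\mu=0$ against the rare/weak alternative $H_1$ (10). Without a memory limit, the boundary for this problem is $\rho(\beta)$ (9, 10). We now require the decision to be a function of the final state of an $(s,N)$-learner.

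**Theorem 2.** *Let $K\to\infty$, $0<m\le w\le1$, $1/2<\beta<1$ and $\beta\ne w$, with positive or symmetric signs. If $r<w\rho(\beta/w)$, the sum of the type I and type II errors tends to 1 for every sequence of $(s,N)$-learners. If $r>w\rho(\beta/w)$, it tends to 0 for a sequence of $(s,N)$-learners that does not depend on $(\beta,r)$.*

The successful test is a discretized Higher Criticism test on $W'$ features fixed in advance. In the lower bound, the difficulty is that a batch can be revisited, so that it is no longer independent of the state given $\mu$. Lower bounds for distributed testing against mixtures, such as those of refs. 18 and 19, treat protocols in which each player speaks once. We reduce the $K$-player problem to $K$ two-player problems. We then split each of these over features, following the treatment of correlation estimation by Hadar et al. (20). The proof is in the last section.

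## Proof of Lemma 3

We first give the stopping argument. In this section, norms are taken under $P_0$. Put
$$\Lambda_0=R^2e^{4R^2/\sqrt K},\qquad \Lambda=128\Lambda_0^2 .$$
Since $R^2=O(\log p)$ and $K\to\infty$, we have $\Lambda=p^{o(1)}$.

**Lemma 4.** *Let $1\le q\le2$ and $|\lambda|\le R$. Let $f$ be locally Lipschitz, with $|f(x)|\le e^{\lambda x}$ and $|f'(x)|\le Re^{\lambda x}$ almost everywhere. For every protocol, with $\iota=\min\{1,I_0(U;\Pi)/K\}$, we can write $E_0[f(Z)\mid\Pi]-E_0f(Z)=G_1+G_2$, where*
$$\|G_1\|_2\le\Lambda\,\iota^{1/2}e^{q\lambda^2/2},\qquad\|G_2\|_q\le\Lambda\,\iota^{1/q}e^{q\lambda^2/2}.$$

The second bound is of the size one would get by revealing all inputs with probability $\iota$ and nothing otherwise.

*Proof:* If $\iota=1$, take $G_1=0$ and use $\|G_2\|_q\le2\|f(Z)\|_q\le2e^{q\lambda^2/2}$, which follows from Eq. **3**. This case uses no property of protocols. Suppose now that $\iota=I_0(U;\Pi)/K$.

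*One message.* Let $h$ satisfy $|h'(x)|\le2Re^{\gamma x}$ with $|\gamma|\le2R$, and put $H_t=E_0[h(Z)\mid\Pi_t]$. Condition on $\Pi_{t-1}$ and let $i$ be the speaker. Define
$$g(u)=E_0\Big[h\Big(K^{-1/2}\Big(u+\sum_{l\ne i}U_l\Big)\Big)\,\Big|\,\Pi_{t-1}\Big],\qquad |u|\le R .$$
By (P1), $H_t-H_{t-1}=\int g\,d(\nu_t-\nu_{t-1})$, where $\nu_t$ is the law of $U_i$ given $\Pi_t$. Since $|u-U_i|\le2R$,
$$|g'(u)|\le2RK^{-1/2}e^{4R^2/\sqrt K}\,E_0[e^{\gamma Z}\mid\Pi_{t-1}].$$
The oscillation of $g$ is at most $2R$ times this bound. Pinsker's inequality now gives
$$E_0[(H_t-H_{t-1})^2\mid\Pi_{t-1}]\le\frac{8\Lambda_0^2}K\,\big(E_0[e^{\gamma Z}\mid\Pi_{t-1}]\big)^2\,\mathcal I_t,\qquad[9]$$
where $\mathcal I_t=E_0[\mathrm{KL}(\nu_t\|\nu_{t-1})\mid\Pi_{t-1}]$. By (P2) and the chain rule, $\sum_tE_0\mathcal I_t=I_0(U;\Pi)=K\iota$.

*Stopping.* Consider the martingales
$$F_t=E_0[f(Z)\mid\Pi_t],\qquad L_t=E_0[e^{q\lambda Z-\psi(q\lambda)}\mid\Pi_t],$$
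held constant after the last message. Let $T$ be the first $t$ with $L_t>2$, and let $T=\infty$ if there is none. Put $G_1=F_T-F_0$ and $G_2=F_\infty-F_T$.

On $\{T\ge t\}$ we have $L_{t-1}\le2$. By Jensen's inequality and Eq. **3**, on this event we also have $E_0[e^{\lambda Z}\mid\Pi_{t-1}]\le2e^{q\lambda^2/2}$. Apply Eq. **9** to $h=f$ and to $h(x)=e^{q\lambda x}$, and sum the orthogonal increments up to time $T$:
$$E_0G_1^2\le32\Lambda_0^2\,\iota\,e^{q\lambda^2},\qquad E_0(L_T-1)^2\le32\Lambda_0^2\,\iota .$$
The first inequality is the claim for $G_1$. Since $x\le2(x-1)^2$ for $x\ge2$, the second gives $E_0[L_T;T<\infty]\le64\Lambda_0^2\iota$. Therefore
$$E_0[\,|f(Z)|^q;T<\infty]\le e^{\psi(q\lambda)}E_0[L_T;T<\infty]\le64\Lambda_0^2\,\iota\,e^{q^2\lambda^2/2}.$$
Finally, $G_2$ is the difference of two conditional expectations of $f(Z)1_{\{T<\infty\}}$. Its $L^q$ norm is thus at most twice that of this variable, which gives the claim for $G_2$. ∎

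**Proof of Lemma 3:** The two signs are handled alike, so put $v=P(\sigma=1\mid M)-\epsilon_+$. Then $|v|\le1$, $E_0v^2\le2V$, and $V=\epsilon_+E_+v$. Because $v$ has mean zero, $E_0v=-\sum_\pm\epsilon_\pm(E_\pm v-E_0v)$. It follows that
$$V\le2\epsilon\max_\pm|E_\pm v-E_0v|=2\epsilon e^{-\psi(\tau)}\max_\pm\big|\mathrm{Cov}_0(v,e^{\pm\tau Z})\big|.\qquad[10]$$
We bound the covariance with $e^{\tau Z}$. Reflecting the inputs gives the same bound for $e^{-\tau Z}$.

*Proof of Eq.* **4**. Let $q$ attain the maximum that defines $\Delta$, and put $\chi=\epsilon e^{q\tau^2/2-\psi(\tau)}$. By Eq. **3**, $\chi^q=p^{-\Delta+o(1)}$. Since $\Delta\ge\beta>0$, we have $\chi\le1$ for large $p$.

The exponent $q'$ conjugate to $q$ is at least 2, so $\|v\|_{q'}\le(2V)^{1-1/q}$. Apply Lemma 4 to $f(x)=e^{\tau x}$. Hölder's inequality and Eq. **10** give
$$V\le2\Lambda\chi\,\big[(2V\iota)^{1/2}+\iota^{1/q}(2V)^{1-1/q}\big].$$
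One of the two terms on the right is at least $V/2$. Hence
$$V\le\iota\max\{32\Lambda^2\chi^2,\ (8\Lambda\chi)^q\}\le64\Lambda^2\chi^q\,\iota,$$
which is Eq. **4**.

*Proof of Eq.* **5**. Put $x_0=z\sqrt{2\log p}$ and $\lambda=x_0/2$. For large $p$ we have $\tau\le\lambda\le R$. Split
$$e^{\tau x}=f_1(x)+f_2(x),\qquad f_1(x)=\min(e^{\tau x},e^{\tau x_0}).$$
The oscillation of $f_1$ is at most $e^{\tau x_0}$. By Pinsker's inequality,
$$\|E_0[f_1(Z)\mid M]-E_0f_1(Z)\|_2\le e^{\tau x_0}\kappa^{1/2}.$$
The function $f_2$ vanishes below $x_0$, and both $f_2$ and $|f_2'|/R$ are at most $e^{\tau x_0}e^{\lambda(x-x_0)}$. Lemma 4 with $q=2$ gives
$$\|E_0[f_2(Z)\mid\Pi]-E_0f_2(Z)\|_2\le2\Lambda\,e^{\tau x_0}e^{-x_0^2/4}\,\iota^{1/2}.$$
Now $v$ is a function of $M$, and hence of $\Pi$. The Cauchy–Schwarz inequality and Eq. **10** yield
$$V\le C\Lambda^2\epsilon^2e^{2\tau x_0-2\psi(\tau)}\big(\kappa+e^{-x_0^2/2}\iota\big),$$
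which is Eq. **5**. ∎

## Proof of Theorem 2

**Possibility.** Score $W'$ features as before. For $1\le k\le\lceil\log p\rceil$, count those with $|Z_j|>\sqrt{2k}$. The counters take $O(\log^2p)$ bits, and with probability tending to 1 rounding changes no count. Let $e_k$ be the null mean of count $k$. Reject $H_0$ if some count exceeds $e_k+\sqrt{e_k+1}\,\log p$. By Chebyshev's inequality, the type I error is $O(1/\log p)$.

If $r>w\rho(\beta/w)$, then Eq. **8** holds with $b^2=w$ for some $z\in(0,\sqrt w\,]$. Take $k=\lceil z^2\log p\rceil$. Under $H_1$ the count is binomial, with mean
$$e_k+p^{w-\beta-(z-\sqrt r)_+^2+o(1)}.$$
By Eq. **8**, the excess over $e_k$ is polynomially larger than $\sqrt{e_k+1}=p^{(w-z^2)/2+o(1)}$. Chebyshev's inequality shows that the type II error tends to 0.

**Impossibility.** Let $\mathbb P$ and $\mathbb P^0$ be the laws under $H_1$ and $H_0$ in the truncated model. We prove that
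$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb P^0_\Pi)\le p^{1-2\beta+o(1)}+p^{w-\Delta+o(1)}.\qquad[11]$$
This suffices, because $\beta>1/2$, and because $r<w\rho(\beta/w)$ implies $\Delta>w$ by Eq. **7** with $a=0$ and $b^2=w$.

Information without a subscript is computed under $\mathbb P$. All the divergences below are finite, since the inputs are truncated and $\Pi$ takes finitely many values.

The likelihood ratios of a single entry are $1+u_\pm(x)=e^{\pm\tau x/\sqrt K-\psi(\tau)/K}$. Put
$$\bar u=\max_\pm\sup_{|x|\le R}|u_\pm(x)|,\qquad\text{so that}\qquad \bar u^2\le p^{o(1)}/K.\qquad[12]$$

*Step 1: reduction to two players.* Let $\mathcal C(U)$ be the divergence of the joint law of $U_1,\dots,U_K$ from the product of its marginals. Let $\mathcal C(U\mid\Pi)$ be its conditional version, averaged over $\Pi$. Since $\mathbb P_U^0$ is a product,
$$\mathrm{KL}(\mathbb P_U\|\mathbb P^0_U)=\sum_i\mathrm{KL}(\mathbb P_{U_i}\|\mathbb P^0_{U_i})+\mathcal C(U).$$
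By (P1), $\mathbb P^0_{U\mid\Pi}$ is also a product. The law of $\Pi$ given $U$ is the same under both hypotheses, so the chain rule gives
$$\mathrm{KL}(\mathbb P_U\|\mathbb P^0_U)\ge\mathrm{KL}(\mathbb P_\Pi\|\mathbb P^0_\Pi)+\mathcal C(U\mid\Pi).$$
The marginal divergences sum to at most $Kp\epsilon^2\bar u^2\le p^{1-2\beta+o(1)}$. It remains to bound
$$\mathcal C(U)-\mathcal C(U\mid\Pi)=\sum_iI(U_i;\Pi)-I(U;\Pi).\qquad[13]$$

Write $U_{-i}$ for the inputs of the other players, and define
$$\delta_i=I(U_i;\Pi)+I(U_{-i};\Pi)-I(U;\Pi)=I(U_i;U_{-i})-I(U_i;U_{-i}\mid\Pi).$$
We claim that Eq. **13** is at most $\sum_i\delta_i$. Expand both quantities over messages, and condition on a value of $\Pi_{t-1}$ at which player $l$ speaks. By (P2), the message contributes $\sum_{i\ne l}I(U_i;M_t)$ to Eq. **13**. It contributes $I(U_i;M_t)$ to $\delta_i$ for each $i\ne l$, and $I(U_{-l};M_t)\ge0$ to $\delta_l$. This proves the claim.

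*Step 2: reduction to one feature.* Fix $i$. Put $A_j=U_{ij}$ and $B_j=(U_{lj})_{l\ne i}$, and let $\Gamma_j=(A_{<j},B_{>j})$. The columns are independent, so $I(U_i;U_{-i})=\sum_jI(A_j;B_j)$. Expand $I(U_i;U_{-i}\mid\Pi)$ by the chain rule, forward in $A$ and backward in $B$, and keep only the diagonal terms. This gives
$$\delta_i\le\sum_j\delta_{ij},\qquad \delta_{ij}=I(A_j;B_j)-I(A_j;B_j\mid\Pi,\Gamma_j).$$

Fix $j$ and drop it from $A_j$, $B_j$ and $\Gamma_j$. Let $\mathbb Q$ be the law obtained from $\mathbb P$ by replacing $A$ with an independent null entry before running the protocol. Write $D(\cdot)$ for the divergence of the $\mathbb P$-law of the listed variables from their $\mathbb Q$-law.

Given $\Gamma$, the blocks $A_{>j}$ and $B_{<j}$ are independent of each other and of column $j$. Apply (P1) with all players other than $i$ merged into one. It shows that $A$ and $B$ are independent given $(\Pi,\Gamma)$ under $\mathbb Q$. Consequently
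$$I(A;B\mid\Pi,\Gamma)=D(A,B,\Pi,\Gamma)+D(\Pi,\Gamma)-D(A,\Pi,\Gamma)-D(B,\Pi,\Gamma).$$
We also have $D(A,B,\Pi,\Gamma)=D(A,B)$, $D(B)=0$, and $I(A;B)=D(A,B)-D(A)$. Put $\Gamma'=(\Gamma,\sigma_{<j})$. Adding variables can only increase $D$, so
$$\delta_{ij}\le\big[D(A,\Pi,\Gamma')-D(A)\big]+D(B,\Pi,\Gamma').\qquad[14]$$

Given $\Gamma'$, the unrevealed entries outside column $j$ are independent across all $K$ players. So $\Pi$ is again the transcript of a protocol on column $j$. For this protocol, with the whole column null, put
$$\iota_{ij}=\min\{1,\ I_0(B;\Pi)/(K-1)\},\qquad\iota'_{ij}=\min\{1,\ I_0(A;\Pi)\}.$$
Under $\mathbb Q$, the entry $A$ is merely private randomness. The messages of player $i$ then have a law that depends only on the past transcript, and they can be assigned to any other player. Lemmas 3 and 4 therefore apply to the $K-1$ inputs in $B$, with $\tau$ replaced by $\tau'=\tau\sqrt{1-1/K}$.

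*Step 3: bounding one feature.* Let $\eta_\pm(B)=\mathbb P(\sigma_j=\pm1\mid B)$. Then
$$d\mathbb P/d\mathbb Q=1+\sum_\pm\eta_\pm(B)\,u_\pm(A).$$
Put $\bar\eta_\pm=E_{\mathbb Q}[\eta_\pm\mid\Pi,\Gamma']$ and $\alpha_\pm=E_{\mathbb Q}[u_\pm(A)\mid\Pi,\Gamma']$. By conditional independence, the likelihood ratios of $(A,\Pi,\Gamma')$, of $A$, and of $(B,\Pi,\Gamma')$ are respectively
$$1+\sum_\pm\bar\eta_\pm u_\pm,\qquad1+\sum_\pm\epsilon_\pm u_\pm,\qquad1+\sum_\pm\eta_\pm\alpha_\pm .$$
The bracket in Eq. **14** is the divergence between the two laws whose $\mathbb Q$-densities are the first two ratios. The second ratio is at least $1/2$. The $\chi^2$ bound and Eq. **4** give
$$D(A,\Pi,\Gamma')-D(A)\le4\bar u^2\sum_\pm E_{\mathbb Q}(\bar\eta_\pm-\epsilon_\pm)^2\le\bar u^2p^{-\Delta+o(1)}E\iota_{ij}.\qquad[15]$$
Similarly, with $\xi_\pm=(\alpha_\pm/\bar u)^2\in[0,1]$,
$$D(B,\Pi,\Gamma')\le2\bar u^2\sum_\pm E_{\mathbb Q}[\eta_\pm^2\,\xi_\pm].\qquad[16]$$

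Condition on $\Gamma'$ and consider the plus sign; the minus sign is the same. Let $\ell=e^{\tau'Z'-(1-1/K)\psi(\tau)}$ be the likelihood ratio of $B$ for $\sigma_j=1$, where $Z'$ is the sum of its entries divided by $\sqrt{K-1}$. Let $q$ attain $\Delta$. The density of $B$ relative to its null law is at least $\max(1/2,\epsilon_+\ell)$. Hence $\eta_+^2$ times this density is at most
$$\min\{2(\epsilon\ell)^2,\ \epsilon\ell\}\le2(\epsilon\ell)^q .$$
Apply Lemma 4 to $f(x)=e^{\lambda x}$ with $\lambda=q\tau'$, taking the exponent in that lemma to be 1. Since $\xi_+$ is a function of $\Pi$ with values in $[0,1]$,
$$E_0[\xi_+e^{\lambda Z'}]\le e^{\lambda^2/2}\Big(E_0\xi_++\Lambda\sqrt{\iota_{ij}E_0\xi_+}+\Lambda\iota_{ij}\Big).$$
By (P1), the law of $A$ given $\Pi$ is the same under $\mathbb Q$ as when the whole column is null. Pinsker's inequality thus gives $E_0\xi_+\le2\iota'_{ij}$. Averaging over $\Gamma'$, we obtain
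$$E_{\mathbb Q}[\eta_+^2\,\xi_+]\le p^{-\Delta+o(1)}E(\iota_{ij}+\iota'_{ij}).$$
Together with Eqs. **12** and **14**–**16**, this shows that
$$\delta_{ij}\le K^{-1}p^{-\Delta+o(1)}E(\iota_{ij}+\iota'_{ij}).\qquad[17]$$

*Step 4: the information budget.* Given $\sigma_j$, the entry $U_{lj}$ is independent of all other entries and of $\sigma_{-j}$. Enlarging the conditioning therefore gives
$$I(U_{lj};\Pi\mid\Gamma',\sigma_j)\le I(U_{lj};\Pi\mid U_{l,>j},U_{-l},\sigma),\qquad l\ne i .$$
For $l=i$ the same holds with $U_{i,<j}$ in place of $U_{l,>j}$. In either case the right sides sum over $j$ to $I(U_l;\Pi\mid U_{-l},\sigma)$. By (P1), this equals $I(U_l;\Pi\mid\sigma)$, and
$$\sum_lI(U_l;\Pi\mid\sigma)=I(U;\Pi\mid\sigma)\le KNs .$$
Also by (P1), $I_0(B;\Pi)=\sum_{l\ne i}I_0(U_{lj};\Pi)$ given $\Gamma'$. Restricting to $\sigma_j=0$ costs a factor of at most 2, as in Lemma 2. Using also $\iota_{ij},\iota_{ij}'\le1$, we find
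$$\sum_{i,j}E\iota_{ij}\le4KW,\qquad\sum_{i,j}E\iota'_{ij}\le2KW .$$
Summing Eq. **17** now gives $\sum_i\delta_i\le p^{w-\Delta+o(1)}$. With Step 1, this proves Eq. **11** and the theorem. ∎

## References

1. Jin J (2009) Impossibility of successful classification when useful features are rare and weak. *Proc Natl Acad Sci USA* 106:8859–8864.
2. Ingster YI, Pouet C, Tsybakov AB (2009) Sparse classification boundaries. arXiv:0903.4807.
3. Donoho D, Jin J (2008) Higher Criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc Natl Acad Sci USA* 105:14790–14795.
4. Donoho D, Jin J (2009) Feature selection by Higher Criticism thresholding achieves the optimal phase diagram. *Philos Trans R Soc A* 367:4449–4470.
5. Fan Y, Jin J, Yao Z (2013) Optimal classification in sparse Gaussian graphic model. *Ann Stat* 41:2537–2571.
6. Moryoussef G, Kipnis A (2026) Multiclass classification with rare useful features: Fundamental limits and the optimality of Diversity Pursuit Higher Criticism thresholding. arXiv:2611.02255.
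7. Langford J, Li L, Zhang T (2009) Sparse online learning via truncated gradient. *J Mach Learn Res* 10:777–801.
8. Tai KS, Sharan V, Bailis P, Valiant G (2018) Sketching linear classifiers over data streams. *Proc ACM SIGMOD*.
9. Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math Methods Stat* 6:47–69.
10. Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann Stat* 32:962–994.
11. Shamir O (2014) Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Adv Neural Inf Process Syst* 27.
12. Steinhardt J, Duchi J (2015) Minimax rates for memory-bounded sparse linear regression. *Proc Conf Learning Theory*.
13. Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc ACM Symp Theory Comput*.
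14. Dagan Y, Shamir O (2018) Detecting correlations with little memory and communication. *Proc Conf Learning Theory*.
15. Garg S, Hastings J, Pabbaraju C, Sharan V (2026) A unified approach to memory-sample tradeoffs for detecting planted structures. Preprint.
16. Brown G, Bun M, Smith A (2022) Strong memory lower bounds for learning natural models. *Proc Conf Learning Theory*.
17. Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. *J Comput Syst Sci* 68:702–732.
18. Szabó B, Vuursteen L, van Zanten H (2023) Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann Stat* 51:909–934.
19. Acharya J, Canonne CL, Liu Y, Sun Z, Tyagi H (2022) Interactive inference under information constraints. *IEEE Trans Inf Theory* 68:502–516.
20. Hadar U, Liu J, Polyanskiy Y, Shayevitz O (2019) Communication complexity of estimating correlations. *Proc ACM Symp Theory Comput*.
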